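# Depth-bounded epistemic proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent of bounded modal depth can follow an argument only if every step of it is shallow enough. We study how much longer this makes arguments in the Hilbert system for multi-agent **S5** that underlies the depth-bounded epistemic logic of Arthaud and Rinard. The finite set of agents is fixed, all propositional tautologies are axioms, commonly known premises are allowed, and the size of a derivation is its number of distinct subformulas.

Our main result is a depth reduction theorem. If the premises and conclusion have modal depth $d$, every derivation of depth $k$ and size $s$ can be replaced by one of depth $d+1$ and size $O(s^{k+1})$. The one extra level is indispensable: for two agents and every $d\ge1$, some valid formulas of depth $d$ have polynomial-size derivations of depth $d+1$, but only exponential-size derivations of depth $d$.

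We then examine the dependence on $k$. For two or more agents and with premises allowed, depth $d+1$ simulates unbounded depth with polynomial overhead if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Finally, assuming an exponential circuit lower bound for propositional interpolants, the exponent $k+1$ is optimal up to a constant factor, already for one agent and no premises.

## 1 Introduction

Bounding the nesting of knowledge operators is a natural way to model agents with limited higher-order reasoning. In the depth-bounded epistemic logic **DBEL** of Arthaud and Rinard [4], an agent of depth $k$ knows no formula of modal depth greater than $k$. It still knows every validity of depth at most $k$, even one whose usual justification passes through much deeper formulas. This leaves open what a shallow agent loses when it has to carry out the reasoning itself. Can a deeper agent reach the same shallow conclusions much faster?

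We study this question for the static logic, without announcements. We consider derivations in which every line has modal depth at most $k$, so that an agent of depth $k$ can know each line (Section 2). As in [4], all propositional tautologies are axioms. We fix a finite set of agents and measure size by the number of distinct subformulas. Write $d$ for the depth of the premises and conclusion.

We prove that a derivation of depth $k$ and size $s$ can be turned into one of depth $d+1$ and size $O(s^{k+1})$ (Section 3). Hence all constant depths above $d$ are polynomially equivalent. The proof extracts from the derivation one algorithm per agent, and removes the auxiliary knowledge formulas from these algorithms one level at a time. The difficulty is that each algorithm may read only its own agent's knowledge, while its correctness depends on the others.

Depth $d$ itself is much weaker. For two agents and every $d\geq1$, we prove an unconditional exponential gap between depths $d$ and $d+1$ (Section 4).

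Unbounded depth is a third case. For at least two agents and with premises allowed, it gives a superpolynomial speed-up over depth $d+1$ exactly when $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$. In that case it gives such a speed-up over every constant depth, even for $d=1$ (Section 5).

Finally, we bound the size needed at each depth for a family of single-agent formulas of depth one (Section 6). Under an exponential lower bound on the circuit size of interpolants, the logarithm of this size is $\Theta(n/k+\log n)$ for $2\le k\le n$. The exponent in the depth reduction theorem must then grow linearly with $k$.

**Related work.** Kaneko and Suzuki [16] restrict the nestings of knowledge operators available in proofs, and Kline [17] finds minimal nestings for three muddy children. These works concern the existence of proofs. Artemov and Kuznets [3] propose treating logical omniscience as a matter of complexity, which is the view taken here.

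The closest technical work is that of Hrubeš [12, 13]. He proves exponential lower bounds for modal logics such as **K** and **S4**, and speed-ups between modal systems on formulas of depth one. His method continues the extraction of algorithms from intuitionistic proofs [7]. A derivation of depth one contains no introspection axiom, so the case $d=1$ of Theorem 4.1 is essentially his. Our proof for general $d$ adapts his formulas and closure argument.

Jeřábek [14] shows that with unrestricted depth, extended Frege systems for symmetric modal logics simulate the substitution rule. Our short deep derivations exploit symmetry in a similar spirit. Takano [19] and Ciabattoni, Lang and Ramanayake [8] restrict cuts in **S5** to subformulas. Theorem 3.1 is a quantitative relative of their results, in which Boolean combinations of subformulas remain available. We know of no earlier polynomial depth reduction for multi-agent **S5**.

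Several ingredients have precedents elsewhere. Starting from default values and correcting them level by level is the idea of the $\varepsilon$-substitution method [1]. Strategy extraction links proofs of quantified Boolean formulas to circuits for $\mathsf{PSPACE}$ in [6]. Section 5 uses the usual modal encoding of game trees [11] and the bitwise symmetry breaking of Awerbuch, Goldberg, Luby and Plotkin [5].

## 2 Depth-bounded derivations

Fix a finite set $\mathcal A$ of agents. Implicit constants may depend on $|\mathcal A|$, but not on any depth.

**Definition 1.** Formulas are built from variables and $\top$ using $\neg$, $\wedge$ and $\Box_a$ for $a\in\mathcal A$. Other connectives are abbreviations, and $\Diamond_a=\neg\Box_a\neg$. The **depth** $d(\varphi)$ is the maximal nesting of modal operators in $\varphi$.

A formula $\Box_a\theta$ is an **$a$-box**, with **body** $\theta$. A Boolean combination of $a$-boxes is **$a$-local**. The **size** of a formula, or of a collection of formulas, is its number of distinct subformulas.

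Size thus counts formulas as circuits, as in circuit Frege systems [15, Section 2.2]. Sharing a subformula does not lower modal depth. Models are the usual Kripke models, with an equivalence relation for each agent.

| Name | Axiom or rule |
|---|---|
| Taut | all instances of propositional tautologies |
| K | $(\Box_a\psi\wedge\Box_a(\psi\to\theta))\to\Box_a\theta$ |
| T | $\Box_a\psi\to\psi$ |
| 4 | $\Box_a\psi\to\Box_a\Box_a\psi$ |
| 5 | $\neg\Box_a\psi\to\Box_a\neg\Box_a\psi$ |
| MP | from $\psi$ and $\psi\to\theta$, infer $\theta$ |
| Nec | from $\theta$, infer $\Box_a\theta$ |

*Table 1: The Hilbert system for multi-agent **S5**.*

**Definition 2.** A **problem** $(H,\varphi)$ consists of a finite set $H$ of premises and a conclusion $\varphi$. A **derivation** of it is a sequence of distinct formulas containing $H\cup\{\varphi\}$. Each line is a premise, is an axiom of Table 1, or follows from earlier lines by a rule.

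The depth of a problem or derivation is the largest depth of its formulas. We write $L_k(H,\varphi)$ for the least size of a derivation of depth at most $k$, and $L(H,\varphi)$ for the least size of any derivation. We omit $H$ when it is empty.

Necessitation applies to premises, so they represent commonly known facts. Every line is true throughout any model in which $H$ is true at all states.

**Discussion.** Our $\Box_a$ is the operator $K_a^\infty$ of [4]. Bounded knowledge $K_a\psi$ is $P_a^{d(\psi)}\wedge\Box_a\psi$, where the depth atom $P_a^j$ says that $a$ has depth at least $j$. In a **DBEL** model of $H$, an agent therefore knows all lines of a derivation exactly when its depth is at least that of the derivation.

With $K_a$ read as this abbreviation, the axiomatization in [4, Table 3] is Table 1 together with axioms on depth atoms. Those axioms are premises of depth zero, so Theorem 3.1 applies to **DBEL**. Our lower bounds also apply, since fixing the agents' depths turns those axioms into tautologies.

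**Lemma 2.1.** *Consider a collection of $a$-local formulas $\Gamma$ of depth at most $d$ and total size $S$. The formulas $\Gamma\to\Box_a\Gamma$ have a joint derivation of depth at most $d+1$ and size $O(S)$. If $d(\theta)\le d$, one can then pass from $\Gamma\to\theta$ to $\Gamma\to\Box_a\theta$ within depth $d+1$, at constant additional size.*

*Proof.* Derive both $\gamma\to\Box_a\gamma$ and $\neg\gamma\to\Box_a\neg\gamma$ by induction on the Boolean structure of $\Gamma$. For boxes these are axioms 4 and 5. The constant $\top$ and each connective require a constant number of applications of Taut, K, MP and Nec. For the last assertion, Nec and K give $\Box_a\Gamma\to\Box_a\theta$. ∎

## 3 Depth reduction

**Theorem 3.1 (Depth reduction).** *If a problem of depth $d$ has a derivation of depth $k\ge1$ and size $s$, then it has a derivation of depth at most $d+1$ and size $O(s^{k+1})$.*

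Throughout this section, fix such a derivation of $(H,\varphi)$. Let $\mathcal B_0$ be the set of boxes that are subformulas of $H\cup\{\varphi\}$.

### 3.1 Certificates

We consider sets $\mathcal B\supseteq\mathcal B_0$ of boxes from the derivation that contain every box occurring inside one of their members. Let $\mathcal B_a$ denote the $a$-boxes in $\mathcal B$.

A **valuation** over $\mathcal B$ assigns arbitrary truth values to the variables and to the members of $\mathcal B$, and extends to their Boolean combinations. It is **admissible** if it satisfies $H$ and gives every true box a true body. We write $v_a$ for the restriction of $v$ to $\mathcal B_a$.

An admissible valuation may describe agents who have not drawn all the consequences of their knowledge. In a certificate, each agent inspects its own boxes and may request that one more be made true.

**Definition 3.** A **certificate** over $\mathcal B$ is a family of functions $(f_a)_{a\in\mathcal A}$. On an assignment $u\in\{0,1\}^{\mathcal B_a}$, the function $f_a$ is either **silent** or returns a **request** $(t,\beta)$, where $\beta\in\mathcal B_a$ and $1\le t\le s$. The number $t$ is the **rank**, and silence has rank $\infty$. We require the following.

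- **(C0)** If $f_a(u)=(t,\beta)$, then $u(\beta)=0$.
- **(C1)** If $v$ is admissible, every request of minimal rank among the outputs $f_a(v_a)$ names a box whose body is true under $v$.
- **(C2)** If $v$ is admissible and every $f_a(v_a)$ is silent, then $v(\varphi)=1$.

The **cost** is the total size of Boolean circuits computing the $f_a$. Ranks are output in unary, with $s+1$ standing for $\infty$, and boxes are output as indicator vectors.

**Lemma 3.2.** *There is a certificate of cost $O(s)$ over the set of all boxes in the derivation.*

*Proof.* Fix a justification for each line. Call a line an $a$-line if it is justified by K, 4, 5 or Nec for agent $a$. Such a line is $a$-local and has the form $\Box_a\theta$ or $\gamma\to\Box_a\theta$. Call $\Box_a\theta$ its target.

Let $f_a(u)$ return the position and target of the first $a$-line that is false under $u$. If there is none, let it be silent. This takes $O(s)$ gates and satisfies (C0).

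Let $v$ be admissible, and let $t$ be the minimal rank of the outputs. For every agent $a$, all $a$-lines before position $t$ are true under $v$. Premises, tautologies and instances of T are true, and MP preserves truth. Hence every line before $t$ is true. For $t=\infty$ this proves (C2).

Otherwise line $t$ is false, with some target $\Box_a\theta$. If it comes from Nec, then $\theta$ is an earlier line. If it is an instance of 4 or 5, then $\theta$ is its antecedent. If it is an instance of K, then $\Box_a\psi$ and $\Box_a(\psi\to\theta)$ are true, and so are their bodies. In each case $v(\theta)=1$, which proves (C1). ∎

### 3.2 Removing a level of boxes

**Lemma 3.3.** *Let $\mathcal D\subseteq\mathcal B\setminus\mathcal B_0$, and suppose no member of $\mathcal D$ is a proper subformula of a member of $\mathcal B$. A certificate of cost $S$ over $\mathcal B$ yields a certificate of cost at most $(|\mathcal D|+1)(S+cs)$ over $\mathcal B\setminus\mathcal D$, where $c$ is a constant.*

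*Proof.* Define $f'_a(u)$ by the following run. Extend $u$ by making all $a$-boxes in $\mathcal D$ false, and call $f_a$. Whenever it requests a box in $\mathcal D$, make that box true and call $f_a$ again. Stop at the first call that is silent or requests a box outside $\mathcal D$. By (C0), there are at most $|\mathcal D|+1$ calls.

Ranks may decrease during a run. Define the **stage** of a call to be the largest rank returned up to and including that call. If the last call is silent, so is $f'_a(u)$. If it requests $\beta$ at stage $m$, put $f'_a(u)=(m,\beta)$.

Condition (C0) is inherited. A circuit for $f'_a$ chains $|\mathcal D|+1$ copies of $f_a$, with $O(s)$ gates after each to update the assignment and the stage. Once the run has stopped, later copies repeat the last call. This gives the cost bound.

Now fix an admissible valuation $v$ over $\mathcal B\setminus\mathcal D$, and consider the runs on the inputs $v_a$. No member of $\mathcal D$ occurs in $H$, in $\varphi$, or in the body of a box in $\mathcal B$. Thus $v$ already determines the truth values of these formulas. Call a request **correct** if its body is true under $v$. Any extension of $v$ in which the true members of $\mathcal D$ come from correct requests is admissible.

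Let $\mu$ be the minimal rank of the outputs $f'_a(v_a)$, possibly $\infty$.

*Claim. Every request made at a stage $m\le\mu$, in any run, is correct.*

We use induction on $m$ and, for fixed $m$, on the position of the call in its run. Consider a request by $a$ of rank $t$ at stage $m$, so that $t\le m\le\mu$. All earlier requests in this run are correct by induction.

For each $b\ne a$, the last call of $b$ has stage at least $\mu\geq t$. Hence $b$ has a first call of rank at least $t$. All calls of $b$ before that one have stage less than $t$, so their requests are correct by induction.

Extend $v$ using the input of the current call for $a$, and the input of the call just chosen for each $b\ne a$. This extension is admissible. Under it, $a$ has rank $t$ and every other agent has rank at least $t$. By (C1) for the old certificate, the request of $a$ is correct. This proves the claim.

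An output of minimal rank $\mu<\infty$ comes from a request at stage $\mu$, so the claim gives (C1) for the new certificate. If $\mu=\infty$, all requests are correct. The inputs of the last calls then form an admissible extension of $v$ on which all agents are silent. Hence $v(\varphi)=1$, giving (C2). ∎

**Proposition 3.4.** *There is a certificate over $\mathcal B_0$ of cost $O(s^{k+1})$. Given the derivation, its functions can be evaluated in space $s^{O(1)}$, with an exponent independent of $k$.*

*Proof.* Let $\mathcal D_j$ consist of the boxes of depth $j$ in the derivation that are outside $\mathcal B_0$. Start from Lemma 3.2 and remove $\mathcal D_k,\dots,\mathcal D_1$ in this order, skipping empty sets. When $\mathcal D_j$ is removed, every box still present either lies in $\mathcal B_0$ or has depth at most $j$. Lemma 3.3 therefore applies.

Removing $m\ge1$ boxes multiplies the quantity $S+2cs$ by at most $m+1$. Since $|\mathcal D_j|+1\le s$, the final cost is
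$$O\Big(s\prod_{j=1}^k(|\mathcal D_j|+1)\Big)=O(s^{k+1}).$$
The runs can also be evaluated recursively. There are at most $s$ levels of recursion, and each stores one assignment and one stage. ∎

### 3.3 From certificates to shallow derivations

**Lemma 3.5.** *A certificate of cost $S$ over $\mathcal B_0$ yields a derivation of $(H,\varphi)$ of depth at most $d+1$ and size $O(S+s^2)$. Moreover, if $H$ holds throughout a model, all agents are silent on the valuation of each of its states.*

*Proof.* For each $a$-box $\beta\in\mathcal B_0$ and each $t\le s$, the circuit for $f_a$ gives an $a$-local formula $\Gamma_{t,\beta}$ expressing that its output is $(t,\beta)$. These formulas have depth at most $d$ and total size $O(S+s^2)$. Apply Lemma 2.1 to them, once for each agent.

Let $\Delta_t$ be the conjunction of $H$, the instances of T for $\mathcal B_0$, and all $\neg\Gamma_{t',\beta}$ with $t'<t$. We derive $\Delta_t$ by induction, the case $t=1$ being immediate.

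Suppose $\Delta_t$ has been derived, and let $\beta=\Box_a\theta$. By (C1), the formula
$$\Delta_t\to(\Gamma_{t,\beta}\to\theta)$$
is a tautology. We obtain $\Gamma_{t,\beta}\to\theta$, and then $\Gamma_{t,\beta}\to\beta$ by Lemma 2.1. By (C0), $\Gamma_{t,\beta}\to\neg\beta$ is also a tautology. This gives $\neg\Gamma_{t,\beta}$ for each $\beta$, and hence $\Delta_{t+1}$.

Finally, $\Delta_{s+1}\to\varphi$ is a tautology by (C2). Building the conjunctions incrementally, each pair $(t,\beta)$ adds a constant number of subformulas. The last assertion follows from soundness, since every $\neg\Gamma_{t,\beta}$ was derived from $H$. ∎

Proposition 3.4 and Lemma 3.5 prove Theorem 3.1.

## 4 One extra level of depth

The derivation in Lemma 3.5 exceeds the depth of the problem only through Lemma 2.1. We now show that this excess cannot be avoided.

**Theorem 4.1 (Exponential gap).** *Suppose $|\mathcal A|\ge2$. For every $d\ge1$ there are valid formulas $\varphi_{d,n}$ of depth $d$ such that*
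$$L_{d+1}(\varphi_{d,n})\le d\cdot n^{O(1)}\qquad\text{and}\qquad 2^{\Omega(n^{1/4})}\le L_d(\varphi_{d,n})<\infty .$$

Put $r=\lfloor\sqrt n\rfloor$. We use the following theorem of Alon and Boppana [2]. A monotone circuit on $n$-vertex graphs that accepts all graphs with an $(r+1)$-clique and rejects all $r$-colorable graphs has size $2^{\Omega(n^{1/4})}$.

*Proof.* Let the variables $p$ encode the edges of a graph on $n$ vertices. Take polynomial-size propositional formulas $\mathrm{Clique}(p,q)$ and $\mathrm{Col}(p,z)$. The first says that $q$ encodes an $(r+1)$-clique of $p$, and the second that $z$ encodes a proper $r$-coloring of $p$.

Fix distinct agents $a,b$. For a variable $w$, let $\hat w=\Diamond_b\Diamond_a\Diamond_b\cdots w$, with $d-1$ alternating diamonds. Applying operations to tuples componentwise, define
$$\varphi_{d,n}=\mathrm{Clique}(\Box_a\hat p,\Box_a\hat q)\to\Box_a\neg\mathrm{Col}(\hat p,\hat z).$$

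*Upper bounds.* By the axioms $\Box_a\hat p_e\to\hat p_e$ and a tautology, the antecedent implies $\neg\mathrm{Col}(\hat p,\hat z)$. The antecedent is $a$-local, so Lemma 2.1 gives the bound on $L_{d+1}$.

For each set $Q$ of $r+1$ vertices, $\bigwedge_{e\subseteq Q}\hat p_e\to\neg\mathrm{Col}(\hat p,\hat z)$ is a tautology. Using K and Nec, we derive $\bigwedge_{e\subseteq Q}\Box_a\hat p_e\to\Box_a\neg\mathrm{Col}(\hat p,\hat z)$ within depth $d$. Together these formulas tautologically imply $\varphi_{d,n}$, so $L_d$ is finite.

*A model.* For each assignment $x$ to $(p,q,z)$, take states $(x,0),\dots,(x,d-1)$. All the states $(x,0)$ form one $a$-class. The pair $\{(x,i),(x,i+1)\}$ is a $b$-class for even $i$ and an $a$-class for odd $i$. All remaining classes are singletons. The state $(x,d-1)$ carries the assignment $x$, and variables are false everywhere else.

Write $\theta[x]$ for the truth value of $\theta$ at $(x,0)$. We need two facts.

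1. We have $\hat w[x]=x(w)$. Indeed, $d-1$ alternating steps reach $(x,d-1)$, but cannot reach $(x',d-1)$ for $x'\ne x$.
2. If $d(\theta)\le d-2$, then $\theta[x]$ is independent of $x$. Indeed, induction on $j$ shows that $(x,i)$ and $(x',i)$ agree on formulas of depth at most $j$ whenever $i+j\le d-2$.

*Lower bound.* Fix a derivation of depth $d$ and size $s$, and let $\Theta$ be its set of subformulas of depth at most $d-1$. Let $\mathrm{Cl}(x)$ be the least subset of $\Theta$ that is closed under MP and contains

- every $\theta\in\Theta$ such that $\theta[x']=1$ for all $x'$, and
- every $\hat w$ such that $x(w)=1$.

Ordering assignments componentwise, induction on the closure gives
$$\theta\in\mathrm{Cl}(x)\text{ and }x'\ge x\quad\Longrightarrow\quad\theta[x']=1.\tag{1}$$
In particular, $\hat w\in\mathrm{Cl}(x)$ if and only if $x(w)=1$.

Define a valuation $v^x$ by making $\Box_a\theta$ true exactly when $\theta\in\mathrm{Cl}(x)$. Variables and the boxes of other agents get their values at $(x,0)$. By fact 2 and (1), the $a$-boxes of depth at most $d-1$ also get their values at $(x,0)$. Thus $v^x(\theta)=\theta[x]$ for all $\theta\in\Theta$.

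We check that $v^x$ satisfies every line. Tautologies and MP are immediate. Modal axioms and conclusions of Nec for agents other than $a$ are valid and are evaluated as at $(x,0)$. For agent $a$:

- Axiom K holds by closure under MP, and T holds by (1).
- The premise of Nec is valid, so it belongs to $\mathrm{Cl}(x)$.
- Axioms 4 and 5 have the form $\gamma\to\Box_a\gamma$, where $\gamma\in\Theta$ is $a$-local. If $v^x(\gamma)=1$, then $\gamma$ holds at $(x,0)$, hence at every $(x',0)$. So $\gamma\in\mathrm{Cl}(x)$.

Accept a graph $G$ when $\neg\mathrm{Col}(\hat p,\hat z)\in\mathrm{Cl}(G,\mathbf 1,\mathbf 0)$. The closure takes at most $s$ rounds of $O(s)$ monotone gates each, so this test has a monotone circuit of size $O(s^2)$.

If $q$ encodes an $(r+1)$-clique of $G$, then $v^{(G,q,\mathbf 0)}$ satisfies the antecedent of $\varphi_{d,n}$, and therefore its consequent. Since $\mathrm{Cl}$ is monotone, $G$ is accepted. If $z$ encodes an $r$-coloring of $G$, then (1) with $x'=(G,\mathbf 1,z)$ shows that $G$ is rejected. The Alon–Boppana bound completes the proof. ∎

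## 5 Unbounded depth

Theorem 3.1 gives a polynomial bound for each fixed $k$. Whether one polynomial works for all $k$ is equivalent to a standard question about circuits.

**Theorem 5.1.** *Suppose $|\mathcal A|\ge2$. The following are equivalent.*

1. $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.
2. *There is a polynomial $P$ such that $L_{d+1}(H,\varphi)\le P(L(H,\varphi))$ for every $d$ and every derivable problem of depth $d$.*
3. *There are a constant $k$ and a polynomial $P$ such that $L_k(H,\varphi)\le P(L(H,\varphi))$ for every derivable problem of depth one.*

### 5.1 Game problems

Let $F(x,y_1,\dots,y_n)$ be propositional, with $n\ge1$ and every variable of the tuple $x$ occurring in $F$. Given $x$, players $1$ and $0$ alternately choose $y_1,\dots,y_n$. The winner is player $F(x,y)$. Let $Q_F(x)\in\{0,1\}$ be the player who has a winning strategy.

Our problem expresses that the players cannot both have one. Fix distinct agents $a,b$. In this section, write $\Box\psi=\Box_a\psi\wedge\Box_b\psi$ and $\Diamond=\neg\Box\neg$. A new variable $e_t^\sigma$ marks positions of length $t$ in a claimed winning strategy for player $\sigma$.

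**Definition 4.** The set $H_F$ consists of the following premises, for $\sigma\in\{0,1\}$ and $0\le t<n$.

- **(H1)** $\ell\to\Box\ell$, for each literal $\ell$ in the variables $x$.
- **(H2)** $e_t^\sigma\wedge\ell\to\Box(e_{t+1}^\sigma\to\ell)$, for each literal $\ell$ in $y_1,\dots,y_t$.
- **(H3)** $e_t^\sigma\to\Diamond e_{t+1}^\sigma$ if $\sigma$ chooses $y_{t+1}$, and otherwise
$$e_t^\sigma\to\Diamond(e_{t+1}^\sigma\wedge y_{t+1})\wedge\Diamond(e_{t+1}^\sigma\wedge\neg y_{t+1}).$$
- **(H4)** $e_n^1\to F$ and $e_n^0\to\neg F$.

The conclusion is $\varphi_F=\neg(\Diamond e_0^0\wedge\Diamond e_0^1)$. This problem has depth one.

One would like to derive it by playing the two strategies against each other. A model may contain many copies of each strategy, however, and different copies may make different moves. Deep formulas let us select positions so that nearby copies follow the same play.

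**Proposition 5.2 (Upper bound).** *$L(H_F,\varphi_F)$ is bounded by a polynomial in $n$ and the size of $F$.*

*Proof.* Write $\mathrm{Far}_i(\alpha,\beta)$ for $\alpha\to\Box^i\neg\beta$. The operator $\Box$ is normal, and $\alpha\to\Box\Diamond\alpha$ is derivable. Iteration gives $\alpha\to\Box^i\Diamond^i\alpha$. The following steps therefore add size polynomial in $i$ and $j$.

- **(a)** Use monotonicity of $\Diamond^i$, its distribution over disjunction, or the formula $\alpha\wedge\Diamond^i\beta\to\Diamond^i(\beta\wedge\Diamond^i\alpha)$.
- **(b)** In a derived formula $\mathrm{Far}_i(\alpha,\beta)$, exchange the arguments or replace one by a provably stronger formula. Two such formulas sharing one argument may be combined by taking the disjunction of the other arguments.
- **(c)** From $\mathrm{Far}_{i+2j}(\alpha,\beta)$, infer $\mathrm{Far}_i(\Diamond^j\alpha,\Diamond^j\beta)$.

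For (c), rewrite the hypothesis as $\mathrm{Far}_{i+j}(\alpha,\Diamond^j\beta)$, exchange the arguments, and repeat.

We define formulas $U_t^\sigma$ for the selected positions. Put $U_0^\sigma=e_0^\sigma$. For $t<n$ and $c\in\{0,1\}$, put
$$\begin{aligned}
W_t^{\sigma,c}&=e_{t+1}^\sigma\wedge(y_{t+1}=c)\wedge\Diamond U_t^\sigma,\\
X_t^c&=\Diamond^{t+2}W_t^{0,c}\wedge\Diamond^{t+2}W_t^{1,c},\\
Y_t^0&=X_t^0,\qquad Y_t^1=X_t^1\wedge\Box^{4n+4}\neg X_t^0,\\
U_{t+1}^\sigma&=\bigvee_{c\in\{0,1\}}\big(W_t^{\sigma,c}\wedge\Diamond^{t+2}Y_t^c\big).
\end{aligned}$$
Here $X_t^c$ says that both strategies continue nearby with move $c$, and the formulas $Y_t^c$ give priority to move $0$. Finally, let
$$N_t=\Diamond^{t+1}U_t^0\wedge\Diamond^{t+1}U_t^1,$$
so that $\varphi_F=\neg N_0$.

*Nearby selected positions agree.* By induction on $t$, we derive
$$\mathrm{Far}_{4n+2-2t}(U_t^1\wedge\ell,\ U_t^0\wedge\neg\ell)\tag{2}$$
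for every literal $\ell$ in $x,y_1,\dots,y_t$. For $t=0$, iterate (H1).

For the step to $t+1$, first let $\ell$ be a literal in $x,y_1,\dots,y_t$. Premises (H1) and (H2) give $\mathrm{Far}_1(e_t^\sigma\wedge\neg\ell,\ e_{t+1}^\sigma\wedge\ell)$. Exchanging the arguments gives $e_{t+1}^\sigma\wedge\ell\to\Box(e_t^\sigma\to\ell)$. Since $U_t^\sigma$ implies $e_t^\sigma$, we obtain
$$U_{t+1}^\sigma\wedge\ell\to\Diamond(U_t^\sigma\wedge\ell).$$
The same holds for the opposite literal. Now (c) with $j=1$, followed by (b), gives (2) at $t+1$.

For literals in $y_{t+1}$, the definitions give $\mathrm{Far}_{4n+4}(Y_t^1,Y_t^0)$ and
$$U_{t+1}^\sigma\wedge(y_{t+1}=c)\to\Diamond^{t+2}Y_t^c.$$
Apply (c) with $j=t+2$, and then (b). The remaining radius is $4n-2t$, as required.

At $t=n$, use (b) to extend (2) from literals to all subformulas of $F$ and their negations, one connective at a time. With $F$ in place of $\ell$, premise (H4) yields $\mathrm{Far}_{2n+2}(U_n^1,U_n^0)$. By (c), we have derived $\neg N_n$.

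*From $\neg N_{t+1}$ to $\neg N_t$.* By (H3) and (a), $U_t^\sigma$ implies $\Diamond W_t^{\sigma,0}\vee\Diamond W_t^{\sigma,1}$ for the player who moves. For the other player it implies the corresponding conjunction. Hence
$$N_t\to X_t^0\vee X_t^1.\tag{3}$$
Also by (a), $Y_t^c$ implies $\Diamond^{t+2}(W_t^{\sigma,c}\wedge\Diamond^{t+2}Y_t^c)$ for both $\sigma$. Thus $Y_t^c\to N_{t+1}$.

From $\neg N_{t+1}$ we therefore derive $\neg X_t^0$ and $\neg Y_t^1$. Necessitation gives $\Box^{4n+4}\neg X_t^0$, so $\neg X_t^1$ follows. Now (3) gives $\neg N_t$.

Descending from $n$ to $0$ proves $\varphi_F$. We have used polynomially many steps of the forms (a)–(c), all with radii $O(n)$. ∎

### 5.2 Shallow derivations decide the game

**Proposition 5.3 (Lower bound).** *If $(H_F,\varphi_F)$ has a derivation of depth $k$ and size $s$, then $Q_F$ has a circuit of size $O(s^{k+1})$.*

*Proof.* Take the certificate of Proposition 3.4. All its boxes have propositional bodies.

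Given $x$, let $\pi^\sigma$ be the assignment extending $x$ that makes $e_0^\sigma$ true and all remaining variables false. Assign the $a$-boxes the values
$$u(\Box_a\theta)=\pi^0(\theta)\wedge\pi^1(\theta).$$
We show that $f_a(u)$ requests a box $\Box_a\theta$ with $\pi^1(\theta)=Q_F(x)$. Computing $u$ and this final value takes $O(s)$ additional gates, so the proposition follows.

Let $\sigma=Q_F(x)$, and fix a winning strategy for $\sigma$. Build a model whose states are the positions consistent with that strategy. A position of length $t$ carries $x$, its moves $y_1,\dots,y_t$, and the marker $e_t^\sigma$. All its other variables are false. A position of length $t$ and its children form a $b$-class if $t$ is even, and an $a$-class if $t$ is odd. All remaining classes are singletons.

The premises hold throughout this model. By Lemma 3.5, every agent is silent at the root.

Now add one state, with assignment $\pi^{1-\sigma}$, to the root's $a$-class, and make it a singleton for the other agents. Let $v$ be the valuation of the root in the enlarged model. Then $v_a=u$, and the boxes of the other agents keep their values.

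The valuation $v$ is admissible. It comes from a state of a model, so true boxes have true bodies. It satisfies (H1) because $x$ is unchanged. The instance of (H3) for $e_0^\sigma$ is still witnessed in the root's $b$-class. All remaining premises have false antecedents.

Since $v$ falsifies $\varphi_F$ and the other agents are silent, (C2) forces $a$ to request some $\Box_a\theta$. By (C1), $\pi^\sigma(\theta)=1$. By (C0) and the definition of $u$, $\pi^{1-\sigma}(\theta)=0$. Thus $\pi^1(\theta)=\sigma$. ∎

*Proof of Theorem 5.1.* Assume statement 1, and take a derivation of size $s$ and any depth. By Proposition 3.4, each output bit of its certificate is computable in polynomial space from the derivation, the agent, the assignment and the index of the bit. This single function has polynomial-size circuits by assumption. Fixing the derivation in these circuits gives a certificate of cost $s^{O(1)}$, and Lemma 3.5 gives statement 2.

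Statement 2 implies statement 3 with $k=2$.

Assume statement 3. By Propositions 5.2 and 5.3, every $Q_F$ has circuits of size polynomial in $n$ and the size of $F$. By the $\mathsf{PSPACE}$-completeness of quantified Boolean formulas [18], each $\mathsf{PSPACE}$ language, restricted to inputs of length $m$, is computed by some $Q_F$ with both parameters polynomial in $m$. Statement 1 follows. ∎

## 6 Trade-off between size and depth

We now work with one agent and no premises, and drop the subscript on $\Box$.

Let $A(x,y)$ and $B(x,z)$ be distinct propositional formulas, neither a variable, such that $A\wedge B$ is unsatisfiable. The tuples $x,y,z$ are disjoint, and $y$ lists the $n$ variables occurring only in $A$. An **interpolant** is a Boolean function of $x$ that equals $1$ whenever $A(x,\cdot)$ is satisfiable and $0$ whenever $B(x,\cdot)$ is satisfiable. Let $I(A,B)$ be the least circuit size of an interpolant.

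An agent who knows $x$ can rule out $A$ or rule out $B$. This is expressed by the depth-one formula
$$\varphi_{A,B}=\kappa\to(\Box\neg A\vee\Box\neg B),\qquad\text{where }\kappa=\bigwedge_i(\Box x_i\vee\Box\neg x_i).$$

**Theorem 6.1.** *Let $m$ be the size of $\varphi_{A,B}$. For $2\le k\le n+1$,*
$$\Omega\big(I(A,B)^{1/(k+1)}\big)\le L_k(\varphi_{A,B})\le O\big(m+n\,2^{n/(k-1)}\big).$$

*Proof.* For the lower bound, apply Proposition 3.4 to a derivation of size $s$. Given $x$, let $u$ assign to $\Box x_i$ and $\Box\neg x_i$ the values of their bodies, and let it make $\Box\neg A$ and $\Box\neg B$ false.

For all $y,z$, the valuation $(x,y,z,u)$ is admissible and falsifies $\varphi_{A,B}$. The agent therefore requests a box that is false under $u$ and whose body is true for all $y,z$. This box must be $\Box\neg A$ or $\Box\neg B$. Testing whether it is $\Box\neg B$ computes an interpolant with $O(s^{k+1})$ gates.

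For the upper bound, put $h=k-1$ and split $y$ into blocks $y^1,\dots,y^h$ of at most $\lceil n/h\rceil$ bits. We describe the lexicographically first witness for $A$ that the agent considers possible, using one level of depth per block. Put $\alpha_0=A$. With $c$ ranging over the values of block $j$, define
$$\begin{aligned}
R_{j,c}&=\Diamond(\alpha_{j-1}\wedge(y^j=c)),\\
S_{j,c}&=R_{j,c}\wedge\neg\bigvee_{c'<c}R_{j,c'},\\
\alpha_j&=\alpha_{j-1}\wedge\bigvee_c\big(S_{j,c}\wedge(y^j=c)\big).
\end{aligned}$$
These formulas have depth $j$. Distributing $\Diamond$ gives $\Diamond\alpha_{j-1}\to\bigvee_cS_{j,c}$. Lemma 2.1 gives $S_{j,c}\to\Box S_{j,c}$, and hence $S_{j,c}\to\Diamond\alpha_j$. Chaining these implications yields
$$\Box\neg\alpha_h\to\Box\neg A.\tag{4}$$

For $y_i$ in block $j$, let $\eta_i$ be the disjunction of those $S_{j,c}$ for which $c$ sets $y_i$ to $1$. For fixed $j$ the $S_{j,c}$ are mutually exclusive, so $\alpha_h$ tautologically implies $A(x,\eta)$. By T, $\kappa$ implies $x_i\leftrightarrow\Box x_i$ for each $i$. Since $A\wedge B$ is unsatisfiable, we obtain
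$$\kappa\wedge\neg A(\Box x,\eta)\to\neg\alpha_h,\qquad\qquad \kappa\wedge A(\Box x,\eta)\to\neg B.$$
Both antecedents are local and have depth at most $h$. Lemma 2.1 puts a box on both consequents, and (4) then gives $\varphi_{A,B}$.

The depth is at most $h+1=k$. Sharing the partial disjunctions, a block of $w$ bits contributes size $O(w2^w)$, which gives the stated bound. ∎

**Corollary 6.2.** *Suppose that for some $\varepsilon>0$ there are pairs $(A_n,B_n)$ as above, of size $n^{O(1)}$, with $I(A_n,B_n)\ge2^{\varepsilon n}$ for all large $n$. Then $\varphi_n=\varphi_{A_n,B_n}$ satisfies*
$$\log L_k(\varphi_n)=\Theta(n/k+\log n)\qquad(2\le k\le n).$$
*For each fixed $k\ge2$ we also have $L_2(\varphi_n)\ge L_k(\varphi_n)^{\varepsilon(k-1)/3-o(1)}$. Under this assumption, the exponent in Theorem 3.1 cannot be replaced by $o(k)$.*

*Proof.* The first assertion follows from Theorem 6.1 and $L_k(\varphi_n)\ge n$. For the second, compare $L_2=\Omega(2^{\varepsilon n/3})$ with $L_k\le n^{O(1)}2^{n/(k-1)}$. ∎

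**Discussion.** The assumption holds if some injective functions $g$ on $n$ bits have polynomial-size circuits but require circuits of size $2^{\Omega(n)}$ to invert in the worst case. Indeed, interpolants for the $n$ pairs $(g(y)=x)\wedge y_i$ and $(g(z)=x)\wedge\neg z_i$ together invert $g$.

**Conclusion.** In static multi-agent **S5**, reasoning one level deeper than a problem can shorten its derivation exponentially. Any constant number of further levels can shorten it only polynomially. For at least two agents with premises, unbounded depth gains more exactly when $\mathsf{PSPACE}$ lacks polynomial-size circuits. We leave open whether this equivalence holds without premises. Our results do not cover systems with announcement operators or a substitution rule.

## A Depth reduction with finitely many propositional axioms

Depth reduction does not rely on tautologies being free. Replace Taut by a finite complete set of propositional axiom schemes, keeping the same measure of size. The propositional part of this system is circuit Frege, which is polynomially equivalent to extended Frege [15, Section 2.2].

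We use Cook's translation theorem [9]: a universal statement with a polynomial-time matrix that is provable in the theory PV has propositional translations with polynomial-size extended Frege proofs.

**Proposition A.1.** *In this system, Theorem 3.1 holds with size bound $s^{O(k)}$, and Theorem 4.1 holds as stated.*

*Proof.* Treat boxes as propositional variables. For a certificate $f$, let $\mathrm{Cor}(f)$ be the circuit asserting (C0)–(C2) for a valuation $v$. It consists of the circuits $f_a$, followed by a test of size $s^{O(1)}$ on $v$ and their outputs. We construct propositional proofs of these circuits along with the certificates.

For Lemma 3.2, prove successively for each $t$ that admissibility and the absence of requests of rank at most $t$ imply line $t$. Each step copies one inference of the given derivation or uses the definition of $f_a$. The case analysis in that lemma then gives a proof of $\mathrm{Cor}(f)$ of size $s^{O(1)}$.

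For Lemma 3.3, suppose $\mathrm{Cor}(f)$ has a proof of size $Z$. For every choice of one call per agent, substitute the circuits for the inputs of those calls into this proof. There are at most $s^{|\mathcal A|}$ choices. The copies of $f_a$ in these instances are exactly the copies used in $f'_a$.

The deduction of $\mathrm{Cor}(f')$ from these instances never inspects the inside of a call. We may therefore treat the outputs of the calls, and the truth values of the bodies, premises and conclusion, as variables. What remains is a statement about arrays of size $s^{O(1)}$. Lemma 3.3 proves it by induction over polynomially many pairs of a stage and a position, with a polynomial-time induction hypothesis. Such induction is available in PV, so Cook's theorem gives a proof of size $s^{O(1)}$.

Thus $\mathrm{Cor}(f')$ has a proof of size $s^{O(1)}Z$. After at most $k$ removals, the size is $s^{O(k)}$.

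Substitute the boxes of $\mathcal B_0$ back into the final proof. All its lines then have modal depth at most $d$. Each tautology obtained from (C0)–(C2) in Lemma 3.5 follows from its conclusion with overhead $s^{O(1)}$. The remaining steps, including Lemma 2.1, use instances of finitely many tautologies. This proves the first assertion.

The lower bound of Theorem 4.1 persists when axioms are removed, and $L_d$ stays finite by propositional completeness. The short derivation needs the clique–coloring tautology. That tautology follows from the pigeonhole principle by mapping each clique vertex to its color, and the pigeonhole principle has polynomial-size extended Frege proofs [10]. ∎
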